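# THE $L_1$ CONVERGENCE OF KERNEL DENSITY ESTIMATES WITH DATA-DEPENDENT KERNELS

Claude

*Autonomous unpublished manuscript*

> Suppose that $X_1,\dots,X_n$ are drawn independently from an arbitrary density $f$ on $\mathbb R^d$, and put $f_n(x)=(1/n)\sum_{j=1}^nK_n(x-X_j)$, where the whole function $K_n$ may be chosen after seeing the sample. Assume that $K_n$ has integral one and bounded $L_1$ norm, and that for every $\delta>0$ the mass of $|K_n|$ where $\|x\|>\delta$ or $|K_n|>\delta n$ tends to zero. Then $\int|f_n-f|\to_n0$ if $K_n$ is a density unimodal about the origin, or if $d\ge2$ and $K_n$ is elliptically symmetric. Neither case needs a smoothness or entropy condition. The same is true for linear images of tight, uniformly integrable shapes which are asymptotically unchanged by translations of size $e^{-\alpha n}$, for every $\alpha>0$. An example shows that this scale is best possible and that some restriction on $K_n$ is needed.

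Suppose that the random vectors $X_1,X_2,\dots$ are drawn independently from a density $f$ on $\mathbb R^d$. To an integrable function $K_n$ there corresponds the estimate

$$f_n(x)=(1/n)\sum_{j=1}^nK_n(x-X_j).$$

The usual kernel estimate has $K_n(x)=h_n^{-d}K(x/h_n)$ with $K$ fixed. In this note the shape of $K_n$, as well as its scale, may depend on the sample, and we ask when

$$J_n=\int|f_n(x)-f(x)|\,dx\to_n0\tag{1}$$

for every $f$. The best kernel depends on $f$ (Watson and Leadbetter (1963)), so it is natural to take it from the data (see, for example, Bernacchia and Pigolotti (2011)). The danger is that a kernel with infinitely many free parameters will fit the accidents of the sample.

Devroye and Wagner (1979) obtained (1), without continuity assumptions on $f$, for a fixed bounded density $K$ with an integrable radial majorant. They required $h_n\to0$ and $nh_n^d\to\infty$, and a stronger condition for convergence with probability one. Devroye (1983) showed that these two conditions give exponential convergence for every integrable $K$ with integral one, and that they are necessary when $K$ is a density. Random $h_n$, with $K$ still fixed, are treated by Devroye and Penrod (1984), by Devroye and Györfi ((1985), Chapter 6) and, for the supremum norm, by Einmahl and Mason (2005).

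Results which let the data choose more than a scale rest, as far as we know, on a bound for the covering numbers or the combinatorial complexity of the candidates (Devroye and Lugosi (2001); for histograms, Lugosi and Nobel (1996)). That method does not apply to the class of all radial kernels, which is not totally bounded in $L_1$ even when height and support are bounded. We show that for this class, when $d\ge2$, and for the class of all unimodal densities, dependence on the data costs nothing. The conditions which are necessary for nonrandom kernels remain sufficient, however the kernel is chosen.

Below, $K_n$ is any random element of $L_1$ defined on the same probability space as the sample. We say that $Z_n\to_n0$ *exponentially* if for each $\epsilon>0$ there is an $r>0$ with $P\{|Z_n|>\epsilon\}\le e^{-rn}$ for all large $n$. The law of $X_1$ is $\mu$ and the empirical measure is $\mu_n$, so that $f_n=\mu_n*K_n$. For an invertible matrix $H$ and a number $s\ge1$ write

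$$K_H(x)=|\det H|^{-1}K(H^{-1}x),\qquad K^s(x)=s^dK(sx).$$

**THEOREM.** *Let the limits in $n$ be taken all in probability, all with probability one, or all exponentially. Suppose that, for a constant $c$,*

$$\int K_n=1,\qquad\int|K_n|\le c,\tag{2}$$

$$\int_{\|x\|>\delta}|K_n|\to_n0\quad\text{for all }\delta>0,\tag{3}$$

$$\int_{|K_n|>\delta n}|K_n|\to_n0\quad\text{for all }\delta>0.\tag{4}$$

*Then each of the following three conditions, in which $H_n$ is a random invertible matrix, implies (1) for every density $f$.*

(5) *$K_n(H_ngH_n^{-1}x)=K_n(x)$ for all $x$ and all $g\in G$, where $G$ is a fixed compact connected group of orthogonal matrices with no common fixed vector other than $0$.*

(6) *$\sup_{1\le s\le1+n^{-\gamma}}\|K_n^s-K_n\|_1\to_n0$ for some $\gamma\in[0,1/d)$.*

(7) *$K_n=(L_n)_{H_n}$, where the $L_n$ belong to a fixed family $\mathcal L$ with*

$$\tau(T)=\sup_{L\in\mathcal L}\int_{\{\|x\|>T\}\cup\{|L|>T\}}|L|\to0\quad\text{as }T\to\infty,$$

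*and*

$$\omega_n(\alpha)=\sup_{\|y\|\le e^{-\alpha n}}\|L_n(\cdot-y)-L_n\|_1\to_n0\quad\text{for all }\alpha>0.$$

*Under (2)–(4) alone it is still true, for every $f$ and every $\gamma\in[0,1/d)$, that*

$$n^\gamma\int_1^{1+n^{-\gamma}}\|\mu_n*K_n^s-f\|_1\,ds\to_n0.\tag{8}$$

*Conversely, if the $K_n$ are nonrandom densities and (1) holds in probability for one $f$, then (3) and (4) hold.*

**REMARK.** For $d\ge2$ and $G=SO(d)$, condition (5) says that $K_n(x)=k_n(\|H_n^{-1}x\|)$, with any measurable profile $k_n$.

Condition (6) holds whenever $K_n$ is a density which is unimodal in the sense that $K_n(sx)\le K_n(x)$ for $s\ge1$, since then
$$\|K_n^s-K_n\|_1=2\int(K_n^s-K_n)_+\le2(s^d-1).$$
It also holds when $K_n=K_{H_n}$ for a fixed integrable $K$, since then $\|K_n^s-K_n\|_1=\|K^s-K\|_1$. In that case (3) and (4) follow from $\|H_n\|+(n|\det H_n|)^{-1}\to_n0$. Thus the theorem contains those of Devroye and Wagner (1979) and Devroye (1983).

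Now let $\mathcal C_n$ be any families of unimodal densities or, for $d\ge2$, any families of elliptically symmetric densities. If every nonrandom choice $K_n\in\mathcal C_n$ satisfies (1), the converse shows that (3) and (4) hold uniformly over $\mathcal C_n$. Every data-dependent choice then satisfies (1), exponentially and for all $f$. Finally, (8) shows that any kernel satisfying (2)–(4) becomes consistent in probability after a small, independent, random change of scale.

**PROOF.** Let $S(r)$ be the closed ball of radius $r$ about $0$, and put $\hat K(\xi)=\int e^{i\xi\cdot x}K(x)\,dx$. Matrices carry the operator norm. The letter $C$ denotes constants which may depend on $d,c,G,\gamma,\mathcal L$ and the number $M$ below.

We may assume that $f\le M$ and that $f$ vanishes off $S(M)$, for some $M\ge1$. Indeed, given $\epsilon\in(0,1/2)$, take a bounded set $D$ on which $f$ is bounded, with $\mu(D)\ge1-\epsilon$. Replace $f$ by $f1_D/\mu(D)$, replace each $X_j\notin D$ by an independent draw from this density, and leave $K_n$ as it is. The left sides of (1) and (8) change by at most $2c\theta_n+2\epsilon$, where $\theta_n$ is the fraction of points replaced. By Hoeffding's inequality, $P\{\theta_n>2\epsilon\}\le e^{-2n\epsilon^2}$.

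For all $s\ge1$,

$$\|f*K_n^s-f\|_1\le c\sup_{\|y\|\le\delta}\|f(\cdot-y)-f\|_1+2\int_{\|y\|>\delta}|K_n|.$$

By (3) and the continuity of translation in $L_1$, the bias tends to $0$ uniformly in $s$. It remains to study convolutions with $\mu_n-\mu$.

We use three standard inequalities (Ledoux and Talagrand (1991); Boucheron, Lugosi and Massart (2013)). Let $\zeta=(\zeta_1,\dots,\zeta_n)$ be a standard normal vector independent of the sample, and put $\sigma_n=(1/n)\sum\zeta_j\delta_{X_j}$. For a signed measure $\nu$, let $N(\nu)$ be the supremum, over a nonrandom family of $K$ with $\|K\|_1\le c$, of $\int_B|\nu*K|$ or of an average over $s$ of $\int_B|\nu*K^s|$. Here $B$ is a fixed Borel set. Such suprema are measurable because $L_1$ is separable. Gaussian symmetrization and the bounded differences inequality, the latter used as in Devroye (1991), give

$$EN(\mu_n-\mu)\le3EN(\sigma_n),\qquad P\{N(\mu_n-\mu)>EN(\mu_n-\mu)+u\}\le e^{-nu^2/(2c^2)}.\tag{9}$$

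If $F_1,\dots,F_k$ are seminorms with $F_l(\zeta)^2\le b\|\zeta\|^2$ and $EF_l(\zeta)^2\le n$, Gaussian concentration gives

$$E\max_lF_l(\zeta)\le\sqrt n+\sqrt{2b\log k}.\tag{10}$$

We treat (5) and (8) together, calling them the group case and the dilation case. The idea is that the Fourier transform of a sample can be large at single high frequencies, but not on average over an orbit. Averages of this kind are familiar from Beck and Chen (1987) and Mattila (1987). Here we need a bound for all long orbits at once.

Fix $\delta>0$ and let $\mathcal K_n$ consist of all $K$ with $\|K\|_1\le c$ and $|K|\le\delta n$. In the group case keep only those $K$ which are invariant under some conjugate $HGH^{-1}$, put $\gamma=0$, and let $\operatorname{av}$ be the Haar average over $g\in G$. In the dilation case let $\operatorname{av}$ be the average over $s\in[1,1+n^{-\gamma}]$. Define, respectively,

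$$N(\nu)=\sup_{K\in\mathcal K_n}\int_{S(M+1)}|\nu*K|,\qquad N(\nu)=\sup_{K\in\mathcal K_n}\operatorname{av}\int_{S(M+1)}|\nu*K^s|.$$

We shall prove that

$$EN(\sigma_n)\le C\sqrt\delta+o(1).\tag{11}$$

Put $W(\xi)=\sum\zeta_je^{i\xi\cdot X_j}$. In the group case let $U=(H^{\mathsf T})^{-1}gH^{\mathsf T}$, so that $\hat K(U\xi)=\hat K(\xi)$. In the dilation case let $U=sI$, so that $\widehat{K^s}(U\xi)=\hat K(\xi)$. In both cases $1\le|\det U|\le2^d$.

Let $p_\xi$ denote $U\xi$ regarded as a function of $g$ or of $s$. All of these functions, for all $H$, lie in one vector space of dimension at most $d^3$, to which we give the supremum norm. Put $Q(p)=(\operatorname{av}|W(p)|^2)^{1/2}$. By the Cauchy–Schwarz inequality, Plancherel's theorem and the substitution $\xi\to U\xi$, the square of the term of $N(\sigma_n)$ which belongs to $K$ is at most

$$Cn^{-2}\int|\hat K(\xi)|^2Q(p_\xi)^2\,d\xi.\tag{12}$$

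To $p=p_\xi$ attach a vector $w$. In the group case $w$ is a value of $p$ of greatest length, and in the dilation case $w=n^{-\gamma}\xi$. Then $\|p\|\le2n^\gamma\|w\|$, and we claim that, for some $\kappa\in(0,1]$,

$$|\operatorname{av}e^{iz\cdot p}|\le C(1+|z\cdot w|)^{-\kappa},\qquad z\in\mathbb R^d.\tag{13}$$

In the dilation case direct integration gives (13) with $\kappa=1$. In the group case we use van der Corput's lemma in several variables (Stein (1993), Chapter VIII, Proposition 5). It states that if $\psi$ is smooth with compact support, and a derivative of order $k\ge1$ of the smooth real function $\varphi$ is bounded away from zero on that support, then $|\int e^{it\varphi}\psi|=O(t^{-1/k})$ for $t>0$. The constant depends on $\varphi$ only through this lower bound and a bound on its $C^{k+1}$ norm.

Let $\mathcal V$ be the real span of the entries of $g$, as functions on $G$, with the supremum norm. The matrix $\operatorname{av}g$ is the projection on the vectors fixed by $G$, so it is zero. Each nonzero $\varphi\in\mathcal V$ is therefore nonconstant. It is also analytic on the connected manifold $G$, so at each point some derivative of positive order is nonzero in local coordinates.

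A finite partition of unity and the lemma now give a bound $|\operatorname{av}e^{it\varphi}|=O(t^{-1/k})$ for $t\ge1$, uniformly in a neighborhood of any given nonzero $\varphi$. Finitely many such neighborhoods cover the unit sphere of $\mathcal V$. Hence $|\operatorname{av}e^{i\varphi}|\le C(1+\sup|\varphi|)^{-\kappa}$ on $\mathcal V$. Taking $\varphi=z\cdot p$, for which $\sup|\varphi|\ge|z\cdot w|$, proves (13).

Choose $\beta>0$ with $d(\beta+\gamma)<1$, and split the integral in (12) according as $\|w\|<n^\beta$ or not. On the first part use $|\hat K|\le c$, and note that each $U$ maps this part into $S(2n^{\beta+\gamma})$. On the second use $\|K\|_2^2\le c\delta n$. This gives

$$N(\sigma_n)\le\frac Cn\Big(\int_{S(2n^{\beta+\gamma})}|W|^2\Big)^{1/2}+C\sqrt{\frac\delta n}\,\sup_{\|w\|\ge n^\beta}Q(p).\tag{14}$$

Since $E|W(\xi)|^2=n$, the first term has expectation at most $Cn^{(d(\beta+\gamma)-1)/2}=o(1)$.

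For the second term we need two properties of the sample. A slab of width $u$ is a set $\{x:|v\cdot x-t|\le u/2\}$ with $\|v\|=1$, and its $\mu$-measure is at most $Cu$. Put $a=d(d+2)$, and let $\Omega_n$ be the event that

(i) every slab of width $n^{-\beta/2}$ contains at most $Cn^{1-\beta/2}$ of the $X_j$, and

(ii) every slab of width $n^{-a}$ contains at most $d$ of the $X_j$.

The supremum of $|\mu_n-\mu|$ over all slabs is $O((\log n/n)^{1/2})$ in probability (Vapnik and Chervonenkis (1971)). As $\beta<1$, the probability of (i) tends to $1$.

As for (ii), if $x_0,\dots,x_d\in S(M)$ lie in a slab of width $u$, then $|\det(x_1-x_0,\dots,x_d-x_0)|\le Cu$. The left side is the product over $l$ of the distance from $x_l$ to the affine hull of $x_0,\dots,x_{l-1}$. So some $x_l$ lies in a slab of width $Cu^{1/d}$ determined by its predecessors. For $d+1$ given observations this has probability at most $Cu^{1/d}$. Thus (ii) fails with probability at most $Cn^{d+1-a/d}=C/n$, and $P(\Omega_n)\to1$.

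Fix a sample in $\Omega_n$ and write $E_\zeta$ for expectation over $\zeta$. Each $Q(p)$ is a seminorm in $\zeta$ with $E_\zeta Q(p)^2=n$. The norm of a Hermitian matrix is at most its largest absolute row sum, so (13) yields

$$Q(p)^2=\sum_{j,l}\zeta_j\zeta_l\operatorname{av}e^{i(X_j-X_l)\cdot p}\le b\|\zeta\|^2,\qquad b=C\max_j\sum_l(1+|(X_j-X_l)\cdot w|)^{-\kappa}.$$

Split the last sum according as $X_l$ does or does not lie in a slab centered at $X_j$ and perpendicular to $w$. With the slabs of (i) and (ii), respectively, we obtain

$$b\le Cn^{1-\kappa\beta/2}\ \text{ if }\|w\|\ge n^\beta,\qquad b\le C\ \text{ if }\|w\|\ge n^{a+1/\kappa}.$$

In the second range $Q(p)\le C\|\zeta\|$ for all $p$ at once. The remaining $p$, with $n^\beta\le\|w\|\le n^{a+1/\kappa}$, have norms bounded by a power of $n$. A maximal $1/n$-separated subset of them therefore has at most $n^C$ elements. Also $|Q(p)-Q(p')|\le M\|p-p'\|\sum|\zeta_j|$. By (10),

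$$E_\zeta\sup_{\|w\|\ge n^\beta}Q(p)\le C\sqrt n+C(n^{1-\kappa\beta/2}\log n)^{1/2}+M\le C\sqrt n.$$

Use this in (14) on $\Omega_n$, and use $E_\zeta N(\sigma_n)\le c$ off $\Omega_n$. This proves (11).

The truncated kernel $K_n1_{\{|K_n|\le\delta n\}}$ belongs to $\mathcal K_n$, because truncation preserves invariance. Since $\mu_n$ and $\mu$ live on $S(M)$, the quantity

$$N(\mu_n-\mu)+2\int_{\|x\|>1}|K_n|+2\int_{|K_n|>\delta n}|K_n|$$

bounds $\|(\mu_n-\mu)*K_n\|_1$ in the group case and $\operatorname{av}\|(\mu_n-\mu)*K_n^s\|_1$ in the dilation case. By (9) and (11), its first term exceeds $C\sqrt\delta$ with exponentially small, hence summable, probability. The other terms tend to $0$ by (3) and (4), and $\delta$ is arbitrary. This proves (8), and (1) under (5), in each of the three modes. Under (6), statement (1) follows from (8), since $\|\mu_n*(K_n^s-K_n)\|_1\le\|K_n^s-K_n\|_1$.

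Next assume (7). Choose $T_0$ with $\tau(T_0)\le1/2$. Then $|L_n|$ has mass at least $1/2$ on the set where $\|y\|\le T_0$ and $|L_n(y)|\le T_0$. The set $\{y:\|H_ny\|\le\delta\}$ lies in a slab of width $2\delta/\|H_n\|$. Hence

$$\int_{\|x\|>\delta}|K_n|\ge\frac12-\frac{C\delta}{\|H_n\|},\qquad\int_{|K_n|>\delta n}|K_n|\ge\frac12-C\delta n|\det H_n|,$$

and (3) and (4) imply

$$\|H_n\|+(n|\det H_n|)^{-1}\to_n0.\tag{15}$$

Fix $T\ge1$, $\lambda\ge1$ and $\alpha>0$. From now on $C$ may depend on $T$, but not on $\lambda$ or $\alpha$. Let $\psi$ be a smooth density supported by $S(1)$, and let $\psi_n(x)=e^{d\alpha n}\psi(e^{\alpha n}x)$. Let $\mathcal G_n$ consist of the functions $L=L_0*\psi_n$, where $|L_0|\le T1_{S(T)}$ and $\|L_0\|_1\le c$. These satisfy $|L|\le T1_{S(2T)}$ and $\|\nabla L\|_\infty\le Ce^{\alpha n}$. Truncating $L_n$ and convolving with $\psi_n$ shows that $L_n$ is within $\tau(T)+\omega_n(\alpha)$ of $\mathcal G_n$ in $L_1$.

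Let $\mathcal H_n$ be the set of matrices with $\|H\|\le1$ and $n|\det H|\ge\lambda$. On this set $\|H^{-1}\|\le|\det H|^{-1}\le n$. Put $N_H(\nu)=\sup_{L\in\mathcal G_n}\|\nu*L_H\|_1$. We claim that for all large $n$, uniformly in $H\in\mathcal H_n$,

$$EN_H(\sigma_n)\le C(\lambda^{-1/2}+\alpha^{1/2}).\tag{16}$$

Put $Y_j=H^{-1}X_j$ and $m=Mn|\det H|$, so that $\lambda\le m\le Mn$ and $\|Y_j\|\le Mn$. Then
$$\|\sigma_n*L_H\|_1=(1/n)\Big\|\sum\zeta_jL(\cdot-Y_j)\Big\|_1.$$
Partition $\mathbb R^d$ into unit cubes. In each cube keep the first $\lceil2m\rceil\le3m$ of the $Y_j$ and discard the rest. The number $Z$ of points in a cube is binomial with $EZ\le m$, and the number discarded there is at most $(Z-EZ-m)_+\le(Z-EZ)^2/(4m)$. The expected total discarded is thus at most $n/(4m)$, and these points contribute at most $c/\lambda$ to (16).

Let $I_1,I_2,\dots$ be the sets of indices kept in the various cubes, and put

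$$F_L=\sum_l\sum_{j\in I_l}\zeta_jL(\cdot-Y_j),\qquad V(\xi)=\Big(\sum_l\Big|\sum_{j\in I_l}\zeta_je^{i\xi\cdot Y_j}\Big|^2\Big)^{1/2}.$$

The function $F_L$ vanishes off $H^{-1}S(M+2T)$, whose volume is at most $Cn/m$. At any point at most $C$ of the cubes contribute to it. Applying Plancherel's theorem to the contribution of each cube, we get

$$\|F_L\|_1^2\le\frac{Cn}m\|F_L\|_2^2\le\frac{Cn}m\int|\hat L(\xi)|^2V(\xi)^2\,d\xi.\tag{17}$$

Now $V(\xi)$ is a seminorm in $\zeta$, and

$$E_\zeta V(\xi)^2\le n,\qquad V(\xi)^2\le3m\|\zeta\|^2,\qquad|V(\xi)-V(\xi')|\le Mn\sqrt{3m}\,\|\zeta\|\,\|\xi-\xi'\|.$$

Put $R=ne^{\alpha n}$. For large $n$ the ball $S(R)$ has an $n^{-2}$-net of at most $e^{2d\alpha n}$ points, so (10) gives

$$E_\zeta\sup_{S(R)}V\le C(\sqrt n+\sqrt{\alpha mn}).$$

Moreover $\int|\hat L|^2\le C$, and $\int_{\|\xi\|>R}|\hat L|^2\le CR^{-2}\|\nabla L\|_2^2\le Cn^{-2}$. Therefore (17) yields

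$$\frac1nE_\zeta\sup_{L\in\mathcal G_n}\|F_L\|_1\le\frac C{\sqrt{nm}}\Big(\sqrt n+\sqrt{\alpha mn}+\sqrt{m/n}\Big)\le C(\lambda^{-1/2}+\alpha^{1/2}),$$

which proves (16).

It remains to let $H$ vary. For large $n$, a maximal $e^{-2\alpha n}$-separated subset of $\mathcal H_n$ has at most $e^{3d^2\alpha n}$ elements. If $H,H'\in\mathcal H_n$ and $\|H-H'\|\le e^{-2\alpha n}$, then $A=H'^{-1}H$ satisfies $\|A-I\|\le ne^{-2\alpha n}$. Hence, uniformly over $\mathcal G_n$,

$$\|L_H-L_{H'}\|_1=\|L_A-L\|_1\le Ce^{\alpha n}\|A-I\|=o(1).$$

Apply (9) and (16), with $u=3cd\sqrt\alpha$, to each element of the separated subset. For large $n$ this gives

$$P\Big\{\sup_{H\in\mathcal H_n}N_H(\mu_n-\mu)>C(\lambda^{-1/2}+\alpha^{1/2})\Big\}\le e^{-d^2\alpha n}.$$

Whenever $H_n\in\mathcal H_n$,

$$\|(\mu_n-\mu)*K_n\|_1\le\sup_{H\in\mathcal H_n}N_H(\mu_n-\mu)+2\tau(T)+2\omega_n(\alpha).$$

Take first $T$ large, then $\lambda$ large and $\alpha$ small. In view of (15), this proves (1) under (7).

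For the converse we return to an arbitrary $f$. Since $J_n\le2$, we have $EJ_n\to0$, and so $Ef_n=f*K_n\to f$ in $L_1$. Thus $\hat K_n\to1$ near the origin, where $\hat f\ne0$. This forces $K_n$ to converge weakly to the unit mass at $0$, which is (3).

To obtain (4), put $u_n(x)=nE\{1-\exp(-K_n(x-X_1)/n)\}$, so that $0\le u_n\le\min(n,Ef_n)$. Then $Ee^{-f_n}=(1-u_n/n)^n$, which is within $1/n$ of $e^{-u_n}$. Also $|Ee^{-f_n}-e^{-f}|\le E|f_n-f|$. Hence $u_n\to f$ in measure on bounded sets. As $u_n$ is dominated by the $L_1$ convergent sequence $Ef_n$, it follows that $\int u_n\to1$. The function $\chi(t)=1-(1-e^{-t})/t$ is positive and increasing for $t>0$, and

$$1-\int u_n=\int K_n\,\chi(K_n/n)\ge\chi(\delta)\int_{K_n>\delta n}K_n.$$

This gives (4) and completes the proof. ∎

**REMARK.** Conditions (2)–(4) alone do not imply (1). Moreover, in (5) no group with a nonzero fixed vector can be allowed, and in (7) "all $\alpha>0$" cannot be replaced by "some $\alpha>0$". The example uses the almost periodicity of the empirical characteristic function. This also underlies the theorem of Csörgő and Totik (1983), who found the same subexponential threshold for the uniform consistency of that function.

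Let $f$ be any density, let $h=h_n\to0$ with $nh^d\to\infty$, and let $0<\alpha<1$. Put $m=\lfloor\alpha n/2\rfloor$, and write $X_{j1}$ for the first coordinate of $X_j$. By Dirichlet's approximation theorem there is a least positive integer $q\le6^m\le e^{\alpha n}$ such that $qX_{j1}/h$ is within $1/6$ of an integer for all $j\le m$. Let $L_n(x)$ be $1+\cos2\pi qx_1$ times the uniform density on the cylinder
$$\{|x_1|\le1/2,\ x_2^2+\dots+x_d^2\le1\},$$
and let $K_n=(L_n)_{hI}$.

The $L_n$ are even, uniformly bounded densities with a common compact support, so (2)–(4) hold. They are invariant under all orthogonal matrices fixing the first unit vector $e_1$, and any other direction would serve as well. Since $\|L_n(\cdot-y)-L_n\|_1\le Cq\|y\|$, we have $\omega_n(\alpha')\to0$ for every $\alpha'>\alpha$. But $\hat K_n(\xi)=1/2$ at $\xi=(2\pi q/h)e_1$, so that

$$J_n\ge|\hat f_n(\xi)-\hat f(\xi)|\ge\frac1{2n}\sum_{j=1}^n\cos(\xi\cdot X_j)-|\hat f(\xi)|.$$

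The first $m$ cosines are at least $1/2$. Given $X_1,\dots,X_m$, the others are independent with mean $\operatorname{Re}\hat f(\xi)$. Also $\hat f(\xi)\to0$ uniformly over samples, because $\|\xi\|\ge1/h$. Hoeffding's inequality now gives $\liminf J_n\ge\alpha/8$ with probability one.

**REMARK.** The exponent $\gamma$ in (6) cannot be replaced by any sequence $\gamma_n\to\infty$, and the uniform integrability in (7) cannot be dropped. The example rests on the slow growth of repeated sums in a commutative group, a standard obstacle to expansion (compare Alon and Roichman (1994)).

Let $f$ be uniform on $[0,1]^d$. Take integers $k=k_n\to\infty$ with $k+2\le\gamma_n$ and $k\log n=o(n)$. Take $h=h_n\to0$ with $1/h$ an integer and $h^d\sqrt k\to\infty$. The numbers $U_j=X_{j1}/h$ are independent and uniform modulo $1$. For a set $I$ of indices let $A_I$ be the arc $\sum_{j\in I}U_j+[0,\rho]$ modulo $1$, where $\rho=\sqrt k/(n\binom nk)$. Let $b$ be the average of the uniform densities on the $A_I$ with $|I|=k$. Put $L_n(x)=b(x_1)1_{[0,1]^d}(x)$ and $K_n=(L_n)_{hI}$.

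Conditions (2) and (3) are clear. The relative position of two distinct arcs is uniform, so $E\int b^2\le n/\sqrt k+1$. Hence $E\int K_n^2=o(n)$, and (4) holds in probability. Each $L_n$ is an average of functions equal to $1/\rho\le n^{k+1}$ on at most two boxes in the unit cube and zero elsewhere. Thus, for $1\le s\le2$,

$$\|K_n^s-K_n\|_1\le Cn^{k+1}(s-1),\qquad\|L_n(\cdot-y)-L_n\|_1\le Cn^{k+1}\|y\|.$$

So (6) holds with $\gamma_n$ in place of $\gamma$, and $\omega_n(\alpha)\to0$ for all $\alpha>0$.

Let $B$ be the set of $x$ for which $x_1/h$ lies, modulo $1$, in some $A_I$ with $|I|=k+1$. Then $\mu(B)\le\binom n{k+1}\rho\le k^{-1/2}$. On the other hand, $f_n$ is an average of densities indexed by the pairs $(j,I)$ with $|I|=k$, and those with $j\notin I$ live on $B$. Hence $\int_Bf_n\ge1-k/n$, and $J_n\to2$.

**REMARK.** For a fixed $\gamma\ge1/d$, conditions (2), (3) and (6) still give (1) if (4) is assumed with $\delta n/\log n$ in place of $\delta n$. To see this, make the same change in $\mathcal K_n$, do not split (12), and apply (10) with $b=n$ to a net of all $p$ with $\|w\|\le n^{a+1/\kappa}$. On $\Omega_n$ this gives $E_\zeta\sup_pQ(p)\le C\sqrt{n\log n}$, and (11) follows. We do not know whether the logarithm is needed in this range.
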